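# Learning with unknown utilities: a short proof by pessimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mistakes have unequal and unknown costs, a learner can ask an expert to compare bundles of $k$ decisions. Bhatia, Bartlett, Dragan and Steinhardt showed that $O(n\log k)$ such comparisons on $n$ samples suffice to bound the excess risk by a uniform convergence term plus $O(1/k)$ times the mistake rate of the empirically best classifier.

We give a direct proof of this theorem, for the same algorithm and with the same constants. The observation behind it is that their estimator is pessimistic: it maximizes the true empirical utility minus a penalty between $0$ and $2/k$ for each mistake. The theorem then follows from one chain of inequalities, with no auxiliary lemma. The argument covers every $k\ge2$ and every finite decision space. We also give a short proof of the matching lower bound.

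## 1 Introduction

We consider classification problems in which some mistakes matter more than others. A mail filter that discards a job offer does more harm than one that discards a newsletter. If every available filter makes mistakes, the choice among them depends on these costs, which labels do not reveal. A user who cannot put numbers on the costs may still be able to say whether losing one job offer is worse than losing ten newsletters.

Bhatia, Bartlett, Dragan and Steinhardt [BBDS21] modelled such questions by a *$k$-comparison oracle*. Their algorithm, Comptron, uses the oracle to estimate the cost of a mistake at each sampled point, and a plug-in estimator then minimizes the estimated total cost. Their main theorem says that the price of not knowing the costs is $O(1/k)$ per mistake of the empirically best classifier.

The only earlier proof we know of is the original one. It treats the estimates as a perturbation of the truth. It first bounds the effect of estimation errors on a plug-in rule, then refines this bound for binary decisions, and then controls the errors through a sequence of confidence intervals.

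Our proof starts from the direction of the errors. Comptron never undercharges a mistake, so its objective, up to an additive constant, is a lower bound on the true empirical utility. A learner that maximizes a lower bound pays only for the slack of that bound at its competitor. Here slack arises only at mistakes, which explains the form of the theorem.

**Our Contributions.** We turn this observation into a two-paragraph proof of the main theorem of [BBDS21] at full strength. We also obtain the noisy version, an extension to finite decision spaces, and a short proof of the lower bound. We do not treat their separate results on instance optimality.

The model, the algorithm and the theorem are due to [BBDS21], and the fact that Comptron overestimates appears inside the proof of their Lemma 1. Maximizing a lower bound is the familiar *pessimism principle* of offline policy learning [BGB20, JYW20, LMS22]. Our contribution is to recognize their estimator as an instance of this principle, which makes the perturbation analysis unnecessary.

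**Paper Organization.** Section 2 fixes the model. Section 3 states the result informally and compares the two proofs. Section 4 gives the proof, its extensions and the lower bound. The appendices contain further related work and the proofs of the side results. Statements in [BBDS21] are numbered as in the arXiv version.

## 2 Problem formulation

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $\mathcal Y=\{0,1\}$, and let $u^*:\mathcal X\times\mathcal Y\to[0,1]$ be an unknown utility. The learner receives points $x_1,\dots,x_n$ drawn from a distribution $\mathcal D$. Define the population utility, the empirical utility and their largest discrepancy by

$$
U(f)=\mathbb E_{x\sim\mathcal D}\,u^*(x,f(x)),\qquad
\hat U(f)=\frac1n\sum_{i=1}^n u^*(x_i,f(x_i)),\qquad
\Delta_n=\sup_{f\in\mathcal F}|U(f)-\hat U(f)|.
$$

Let $f_{\sf ERM}$ be any maximizer of $\hat U$ over $\mathcal F$. Let $y_i$ be the better decision at $x_i$, with ties resolved as in Step 1 of the algorithm below. The *gaps*, the largest gap and the *mistake rate* are

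$$
g_i=u^*(x_i,y_i)-u^*(x_i,1-y_i)\in[0,1],\qquad
u_{\max}=\max_i g_i,\qquad
M(f)=\frac1n\sum_{i=1}^n\mathbb I[f(x_i)\ne y_i].
$$

**Comparison Oracle.** A query consists of a list of at most $k$ points, possibly with repetitions, and two decision vectors for that list. The oracle $\mathcal O_k$ reports whether the first vector has total utility at least that of the second. A short list can be padded to length $k$ with points on which the vectors agree. Answers are noiseless unless stated otherwise.

For example, list $a$ copies of $x_i$ followed by $b$ copies of $x_j$, where $a+b\le k$. Let the first vector be right on the first block and wrong on the second, and let the second vector do the opposite. The answer is

$$
\mathbb I[\,a g_i\ge b g_j\,]. \tag{1}
$$

**Problem Statement.** Using few queries, the learner must find $\hat f\in\mathcal F$ with small excess risk

$$
\mathsf{err}(\hat f,\mathcal F;u^*)=\sup_{f\in\mathcal F}U(f)-U(\hat f).
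$$

## 3 Main results

The result we reprove is [BBDS21, Theorem 1].

**Theorem 1 (Informal).** *Comptron makes $O(n\log k)$ queries, and the resulting plug-in estimator satisfies*

$$
\mathsf{err}(\hat f,\mathcal F;u^*)\le 2\Delta_n+O(1/k)\cdot M(f_{\sf ERM}).
$$

The complexity term involves only the true utility. The second term carries the factor $M(f_{\sf ERM})$, so it vanishes when $f_{\sf ERM}$ fits the labels. The formal version in [BBDS21] is their Corollary 1, together with the query count in their Lemma 1. Theorem 2 below contains both.

The original derivation passes through their Theorem 2, Proposition 1 and Lemma 1. We need no counterpart of the first two, which are perturbation bounds for general estimates. Their expansions into differences of utilities and signed differences of indicators are replaced by the fact that a penalty is nonnegative. The induction on intervals and midpoints in Lemma 1 becomes a one-line recursion for that penalty.

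This route also avoids a sign slip. As printed, their Proposition 1 contains the factor $\max_i(g_i-\hat g_i)$, where $\hat g_i$ is the estimated gap, and its proof treats $\hat g_i$ as an underestimate. Comptron overestimates, so this factor would be zero, contrary to the lower bound. Reversing the sign repairs the argument for overestimates, and their Corollary 1 is correct as stated.

## 4 Binary decisions from $k$-comparisons

### 4.1 Upper bound for the plug-in estimator

We write Comptron with integer weights. For $k\ge2$, set

$$
m=\lceil k/2\rceil,\qquad T=\lceil\log_2k\rceil-1,\qquad \varepsilon=u_{\max}/m,
$$

so that $m\le2^T$ and $\varepsilon\le 2u_{\max}/k$.

> **Algorithm 1: Comptron [BBDS21]**
>
> 1. Find each $y_i$ by comparing the two decisions at $x_i$.
> 2. Find a point with gap $u_{\max}$ by $n-1$ queries (1) with $a=b=1$.
> 3. For each $i$, start from $c_i=m$. For $h=2^{T-1},\dots,2,1$ (no rounds if $T=0$):
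>
>    if $(c_i-h)\,u_{\max}>m\,g_i$, replace $c_i$ by $c_i-h$.
>
> **Output:** the labels $y_i$ and weights $c_i$, which represent the estimates $\hat g_i=c_i\varepsilon$.

If $c_i\le h$, the test in Step 3 fails and needs no query. Otherwise it is the negation of (1) with $a=m$, $b=c_i-h$ and $x_j$ the point from Step 2. This query is allowed because $a+b\le2m-1\le k$.

The original algorithm implicitly takes $k$ to be a power of two. For such $k$, Algorithm 1 makes the same queries and updates: in their round $t$, our $h$ is $m/2^t$ and their $\lambda$ is $c_i-h$.

The plug-in estimator maximizes estimated utility or, equivalently, minimizes estimated cost:

$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{i=1}^n\hat g_i\,\mathbb I[f(x_i)\ne y_i]. \tag{2}
$$

The learner does not need to know $\varepsilon$, since any minimizer for the weights $c_i$ solves (2).

**Theorem 2 (Excess risk of Comptron).** *For every $k\ge2$ and every sample, Algorithm 1 makes at most $Q=n(\lceil\log_2k\rceil+1)$ queries, and every solution of (2) satisfies*

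$$
\mathsf{err}(\hat f,\mathcal F;u^*)\le2\Delta_n+\frac{2u_{\max}}{k}\,M(f_{\sf ERM}). \tag{3}
$$

The bound is deterministic, and it allows zero gaps and arbitrary ties among classifiers.

*Proof.* The three steps use at most $n+(n-1)+nT\le Q$ queries. Follow the overcharge $s_i=c_i\varepsilon-g_i$ through Step 3. Round $h$ subtracts $h\varepsilon$ from $s_i$ exactly when $s_i>h\varepsilon$, so it maps $[0,2h\varepsilon]$ into $[0,h\varepsilon]$. Since $s_i$ starts at $u_{\max}-g_i\in[0,2^T\varepsilon]$, it ends in $[0,\varepsilon]$.

Now $\hat U(f)$ is a constant minus $\frac1n\sum_i g_i\,\mathbb I[f(x_i)\ne y_i]$, and $\hat g_i=g_i+s_i$. Thus $\hat f$ maximizes

$$
V(f)=\hat U(f)-\frac1n\sum_{i=1}^n s_i\,\mathbb I[f(x_i)\ne y_i],
$$

which lies between $\hat U(f)-\varepsilon M(f)$ and $\hat U(f)$. Hence, for every $f\in\mathcal F$,

$$
\begin{aligned}
U(\hat f)+\Delta_n\ \ge\ \hat U(\hat f)\ \ge\ V(\hat f)\ \ge\ V(f_{\sf ERM})
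\ &\ge\ \hat U(f_{\sf ERM})-\varepsilon M(f_{\sf ERM})\\
&\ge\ U(f)-\Delta_n-\varepsilon M(f_{\sf ERM}),
\end{aligned} \tag{4}
$$

where the last step uses $\hat U(f_{\sf ERM})\ge\hat U(f)$. Taking the supremum over $f$ gives (3). ∎

This completes the proof of the main theorem. Nothing below is needed for it.

### 4.2 Extensions and a converse

Noise is handled by majority votes, as in Rob-Comptron [BBDS21, Algorithm 2]. We apply the votes in all three steps.

**Corollary 1 (Noisy oracle).** *Suppose each answer is flipped independently, with a probability that may depend on the query but is at most $\eta<1/2$. For $\delta\in(0,1)$, replace each query of Algorithm 1 by the majority of*

$$
J=\left\lceil\frac{2\ln(Q/\delta)}{(1-2\eta)^2}\right\rceil
$$

*repetitions. Then at most $QJ$ queries are made, and (3) holds with probability at least $1-\delta$.*

This recovers the risk bound of their Corollary 2 with the query complexity of their Lemma 2. The proof of Theorem 2 also applies when each point has several wrong decisions.

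**Corollary 2 (Finite decision spaces).** *Let $|\mathcal Y|=K\ge2$, let $y_i$ be the best decision found at $x_i$, and let $u_{\max}=\max_{i,y}\,[u^*(x_i,y_i)-u^*(x_i,y)]$. A plug-in estimator achieves (3) with at most $(K-1)Q$ queries.*

The only property of the weights used in (4) was $0\le s_i\le\varepsilon$. Up to scaling, this property is also necessary for the empirical part of (4) to hold for all classes. In this sense the one intermediate claim of our proof cannot be weakened.

**Proposition 1 (Pessimism is necessary).** *Fix finitely many distinct points with gaps $g_i$, positive integer weights $c_i$, and a number $\varepsilon\ge0$. Suppose that, for every sample made of copies of these points and every class $\mathcal F$, each minimizer $\hat f$ of the $c$-weighted number of mistakes satisfies*

$$
\hat U(\hat f)\ge\hat U(f_{\sf ERM})-\varepsilon M(f_{\sf ERM}).
$$

*Then there is an $\alpha\ge0$ such that $0\le\alpha c_i-g_i\le\varepsilon$ for all $i$.*

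These three statements are proved in Appendix B.

### 4.3 Information-theoretic lower bound

The rate $1/k$ cannot be improved, even if the learner knows $\mathcal D$ and asks every possible query. The following is [BBDS21, Theorem 3] with an explicit constant.

**Theorem 3.** *For every $k\ge1$, there are a class $\mathcal F$, a distribution $\mathcal D$ and two utilities with identical oracles $\mathcal O_k$, such that every randomized choice from $\mathcal F$ has expected excess risk at least $1/(6k+4)$ under one of the two utilities.*

We keep the two-point scheme of the original proof. That proof uses nearly equal gaps and a separate lemma on indistinguishability. We use one large gap and one tiny gap, so that the tiny gap can only break ties. A tiny gap also appears in the example for their Proposition 2.

*Proof.* Let $\mathcal X=\{+1,-1\}$, with masses $2/(3k+2)$ and $3k/(3k+2)$ respectively. Let $\mathcal F$ consist of $f_+(x)=\mathbb I[x>0]$ and $f_-(x)=\mathbb I[x<0]$. For $t\in\{1/(3k),\,1/k\}$, put

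$$
u_t(+1,1)=1,\qquad u_t(-1,1)=t,\qquad u_t(\pm1,0)=0.
$$

Every query asks whether $a+bt\ge0$ for some integers with $|a|+|b|\le k$. If $a\ne0$, then $|b|t<1$ and the sign of $a$ decides. If $a=0$, the sign of $b$ decides. So the two oracles coincide.

In units of $1/(3k+2)$, the utility of $f_+$ is $2$, while that of $f_-$ is $1$ or $3$ according to $t$. The two excess risks of either classifier therefore sum to one unit. The same holds in expectation for a randomized choice, so one of its two risks is at least half a unit. ∎

## Appendices

## A Other related work

**Pessimism.** Buckman, Gelada and Bellemare [BGB20] and Jin, Yang and Wang [JYW20] analyze pessimistic objectives in offline reinforcement learning. Li, Ma and Srebro [LMS22, Section 3] present the abstract argument that forms the middle of (4). In those works the lower bound accounts for statistical uncertainty. Here it comes from the limited resolution of the oracle.

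**Rounding.** Comptron rounds the gaps upward to a grid whose spacing is a fraction of the largest gap. Optimizing rounded weights, at a loss of one grid step per element of an optimal solution, is the classical device behind approximation schemes for knapsack [IK75, Law79]. The middle of (4) can also be read as that argument applied to sets of mistakes.

**Optimization from comparisons.** Hiranandani, Boodaghians, Mehta and Koyejo [HBMK18] elicit classification metrics by binary search, using comparisons between whole classifiers. Cohen-Addad et al. [CdG+25] optimize unknown linear objectives by comparing feasible sets. Their oracles differ from $\mathcal O_k$, and we use none of their results.

## B Deferred proofs from Section 4

### B.1 Proof of Corollary 1

Hoeffding's inequality [Hoe63] states that the mean of $J$ independent $[0,1]$-valued variables exceeds its expectation by at least $\tau>0$ with probability at most $e^{-2J\tau^2}$. Taking $\tau=1/2-\eta$, a vote is wrong or tied with probability at most

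$$
e^{-J(1-2\eta)^2/2}\le\delta/Q.
$$

Given the sample, the noiseless run asks a fixed list of at most $Q$ queries. The noisy run follows this list until its first failed vote. By a union bound over the position of that vote, the runs agree with probability at least $1-\delta$, and then Theorem 2 applies. ∎

### B.2 Proof of Corollary 2

Find each $y_i$ with $K-1$ queries. Give each of the $n(K-1)$ pairs $(i,y)$ with $y\ne y_i$ the gap $g_{i,y}=u^*(x_i,y_i)-u^*(x_i,y)$. Query (1) is available for these gaps, with $y$ serving as the wrong decision. Run Steps 2 and 3 on the pairs to get estimates $\hat g_{i,y}$. The total number of queries is at most $n(K-1)(T+2)=(K-1)Q$.

The first paragraph of the proof of Theorem 2 gives $s_{i,y}=\hat g_{i,y}-g_{i,y}\in[0,\varepsilon]$. A minimizer of the estimated cost maximizes

$$
V(f)=\hat U(f)-\frac1n\sum_{i:\,f(x_i)\ne y_i}s_{i,f(x_i)}.
$$

Again $\hat U-\varepsilon M\le V\le\hat U$, so (4) applies. ∎

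### B.3 Proof of Proposition 1

For $i\ne j$, take a sample with $c_j$ copies of $x_i$ and $c_i$ copies of $x_j$. Let $\mathcal F=\{f_i,f_j\}$, where $f_i$ errs only at $x_i$ and $f_j$ errs only at $x_j$. Both have weighted mistake count $c_ic_j$, so we may take $\hat f=f_i$.

If $c_jg_i>c_ig_j$, then $f_{\sf ERM}=f_j$, which makes $c_i$ mistakes, and the hypothesis gives

$$
c_jg_i\le c_i(g_j+\varepsilon).
$$

If $c_jg_i\le c_ig_j$, this inequality is immediate. Hence $g_i/c_i\le(g_j+\varepsilon)/c_j$ for all $i$ and $j$, including $i=j$. Take $\alpha=\max_i g_i/c_i$. ∎
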